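\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\alg}{\texttt{ALG}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Static Pricing Is Not Optimal for\\ Edge-Weighted Multi-Unit Online Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online assignment problem, a seller holds several copies of each of many items. She serves an adversarial sequence of unit-demand buyers whose nonzero valuations lie in a known range $[L,U]$. The best competitive ratio for social welfare is $\alpha^*(\theta)=(1+o(1))\ln\theta$, where $\theta=U/L$. Sun, Nekouyan Jazi, Tan and Boutaba (2024) stated that one random static price per item attains this ratio. We show that this fails for every $\theta>1$, no matter how the prices are drawn. For large $\theta$, the best ratio of static pricing lies between $1.077\ln\theta$ and $1.182\ln\theta$, and prices drawn independently across items cannot beat $1.294\ln\theta$.

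We then determine how much price discrimination near-optimality requires. Suppose the seller fixes at most $r$ prices per item in advance and sells cheaper copies first. For large $\theta$ and large supply, the best ratio is $(1+2^{-\Theta(r)})\ln\theta$. In this regime, $\Theta(\log(1/\eps))$ prices per item are therefore necessary and sufficient to come within a factor $1+\eps$ of the best online algorithm. Our lower bounds use many items with very different supplies.
\end{abstract}

\section{Introduction}

A seller who must serve buyers as they arrive usually protects her stock by raising prices as it runs down. Buyers then pay different amounts for the same product. Static pricing avoids this: each item receives one price, possibly random, which never changes.

Sun, Nekouyan Jazi, Tan and Boutaba~\cite{SJTB} studied the cost of this restriction when valuations are adversarial but confined to $[L,U]$. For a single item with any number of copies, they showed that one random price attains the optimal ratio $1+\ln\theta$. For many items and unit-demand buyers, known as the online assignment problem, the optimal ratio was determined by Ma and Simchi-Levi~\cite{MS}:
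\[
\alpha^*(\theta)=\frac{e^\omega}{e^\omega-1},\qquad\text{where }\omega\text{ solves }\ \frac{e^\omega}{e^\omega-1}=\frac{\ln\theta}{1-\omega}.
\]
It satisfies $\alpha^*(\theta)=(1+o(1))\ln\theta$ as $\theta\to\infty$. Theorem~2 of~\cite{SJTB} states that independent static prices attain $\alpha^*(\theta)$ for all supplies, which would mean that price discrimination is never needed in this problem. We show that the theorem is false and that no other price distribution repairs it. This raises the following question.

\begin{center}
\emph{How much welfare is lost with one price per item,\\ and how many prices are needed to recover it?}
\end{center}

\begin{table}[ht]
\centering
\caption{Worst-case competitive ratio divided by $\ln\theta$, for large $\theta$ and a common range $[L,U]$. The upper bound for $r$ prices assumes $r\ge2$ and large supply.}
\label{tab}
\medskip
\begin{tabular}{|l||c|c|}
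\hline
Algorithms & Lower bound & Upper bound\\ \hline\hline
The static algorithm of \cite{SJTB} & $1.442$ (Theorem~\ref{thm:lb}) & --\\ \hline
Independent static prices & $1.294$ (Theorem~\ref{thm:lb}) & --\\ \hline
All static prices & $1.077$ (Theorem~\ref{thm:lb}) & $1.182$ (Theorem~\ref{thm:ub})\\ \hline
$r$ prices per item & $1+e^{-2r-4}/(12r)$ (Theorem~\ref{thm:rlb}) & $1+3\cdot4^{-r}$ (Theorem~\ref{thm:rub})\\ \hline
All online algorithms & $1+o(1)$ \cite{MS} & $1+o(1)$ \cite{MS}\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

\noindent\textbf{Static pricing is strictly suboptimal.}
For every $\theta>1$, we construct an inventory on which every randomized static pricing has ratio bounded away from $\alpha^*(\theta)$. For large $\theta$ the loss is a constant factor. We also give a static pricing that is $1.182\ln\theta$-competitive on every inventory when $\theta$ is large. Table~\ref{tab} lists the bounds. We do not determine the exact constant.

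\smallskip
\noindent\textbf{The number of prices needed.}
With $r$ prices per item fixed in advance, the relative loss is $2^{-\Theta(r)}$ for large $\theta$ and large supply. As $\eps\to0$, the number of prices needed for a loss of $\eps$ lies between $(\frac12-o(1))\ln(1/\eps)$ and $\frac12\log_2(1/\eps)+2$.

\smallskip
\noindent\textbf{Insights.}
Selling a copy of one item leaves a copy of some other item on the shelf. That spare copy can divert a later buyer, who leaves another spare copy behind. A few early sales of an item can thus suppress almost all of its later sales. The remedy is to price part of the stock out of reach, so that these chains break. Independent prices cannot do this well enough at every scale of valuations, and for large $\theta$ correlated prices are strictly better.

\smallskip
\noindent\textbf{Techniques.}
All lower bounds come from one construction, which we call a conveyor. It creates long chains without knowing the realized prices. Both algorithms rest on a converse: if every copy is missing with probability at least $\eta$, then a sale benefits at most $1/\eta$ buyers on average.

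\subsection{Related Work}

\noindent\textbf{Static pricing for online assignment.}
Static pricing generalizes the Ranking algorithm~\cite{KVV}, whose interpretation through revenue and utility~\cite{EFFS} we use. It is optimal when each item has one copy~\cite{MS,JLTZ}. It is also optimal for arbitrary supplies when $\theta=1$~\cite{AS}. Our results show that these two facts have no common generalization. For Adwords with unknown budgets~\cite{Udw}, Liang et al.~\cite{LTXZZ} showed that perturbing each advertiser's bids by an independent random factor does not attain $1-1/e$. There a query consumes different amounts of different budgets, whereas our buyers consume one unit. Random prices spread uniformly on a logarithmic scale are a standard tool~\cite{BBM}.

\smallskip
\noindent\textbf{Few prices per item.}
The closest work is by Huang~\cite{Huang}, who studies the supply-based prices of Chawla et al.~\cite{CDHW} with $r$ levels per item. His setting is the prophet inequality, where valuations are independent draws from known distributions. He proves that static prices guarantee exactly $1/2$ at every fixed supply, and that two prices do better for unit-demand buyers with large supply. His hard instances also have layers, in which later items serve as outside options for the buyers of earlier ones. His algorithms also randomize between price schedules. Those results do not compare static pricing with $\alpha^*(\theta)$, and our conveyor and our analysis are different.

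\section{Online Assignment Problem}

The seller has $C_k$ copies of each item $k\in[K]$. We call $(C_k)_{k\in[K]}$ the \emph{inventory}. Buyers arrive one at a time, and buyer $n$ values one copy of item $k$ at $v_{n,k}$. She sees the price of the cheapest unsold copy of each item. Among the items she values positively, she buys one that maximizes value minus price, provided this utility is non-negative. Ties are broken by a fixed order.

\begin{ass}\label{ass}
Every valuation lies in $\{0\}\cup[L,U]$, where $L$ and $U$ are known and common to all items.
\end{ass}

The model of~\cite{SJTB} also allows a separate range for each item. Our lower bounds apply to that model as well, while our algorithms use the common range.

A \emph{static pricing} sees $L$, $U$ and the inventory, and draws one price per item from an arbitrary joint distribution. The buyer sequence does not depend on the draw. Let $\alg$ be the total valuation of the purchases, which equals revenue plus total utility. Let $\opt$ be the largest total valuation of a feasible assignment. The competitive ratio on an inventory is the supremum of $\opt/\ex[\alg]$ over buyer sequences.

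\subsection{Static Pricing for Online Assignment Problem}\label{sec:ub}

Normalize $L=1$. Algorithm~\ref{alg} places all prices in $m\ge2$ well-separated tiers that share a random offset $t$. It usually uses all $m$ tiers, and occasionally only the first $J<m$. The static mode is used in this section and the split mode in Section~\ref{sec:r}.

\begin{algorithm}[ht]
\caption{Tiered Pricing}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} number of tiers $m$; mode (static or split);
\State static mode: $c_j=1/m$ for all $j$; split mode: $c_j=2^{-j}$ for $j<m$ and $c_m=2^{1-m}$;
\State set $x_j=c_1+\dots+c_j$ and $W=\lceil\sqrt{\ln\theta}\,\rceil$;
\State draw $t\in[-(2m+2)W,\ln\theta]$ and all $y_{k,j}\in[0,1]$ uniformly and independently;
\State let the price of item $k$ in tier $j$ be $p_{k,j}=\exp(t+(2j+y_{k,j})W)$;
\State draw $J\in[m]$ with $\Pr[J=m]=\frac{W}{W+m-1}$ and $\Pr[J=j]=\frac1{W+m-1}$ for $j<m$;
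\If{the mode is static}
\State each item independently puts all its copies in one tier $j\le J$, chosen with probability $c_j/x_J$;
\Else
\State each item puts a fraction $c_j/x_J$ of its copies in each tier $j\le J$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub}
For every $\eps>0$ there is an $m$ such that, for all sufficiently large $\theta$ and every inventory, the static mode of Algorithm~\ref{alg} has competitive ratio at most $\big(\frac{2}{1+\ln2}+\eps\big)\ln\theta$. In particular, $1.182\ln\theta$ is attainable for large $\theta$.
\end{thm}

Call each pair $(k,j)$ a \emph{good}, with price $p_{k,j}$. A \emph{market} specifies the stock of each good. We compare different markets on the same buyer sequence, and write $M'\subseteq M$ if $M$ has at least as much stock of every good. The first lemma is the usual monotonicity property of Ranking (see, e.g.,~\cite{DJK}). The second bounds the length of the chains described in the introduction. The lemmas of this section are proved in Appendix~\ref{app:ub}.

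\begin{lem}\label{lem:mono}
If $M'\subseteq M$, then every buyer has at least as much utility in $M$ as in $M'$. A good with equal stock in both markets sells no more in $M$ than in $M'$.
\end{lem}

\begin{lem}\label{lem:decay}
Fix a market $R$ and $\eta>0$. Delete a random subset of the copies of each good, independently across goods, so that every copy is deleted with probability at least $\eta$. Then add a fixed stock of new goods. Call the resulting market $M$, and let $Y$ be its number of sales of new goods.
\begin{enumerate}
\item[(i)] The expected number of buyers with more utility in $M$ than in $R$ is at most $\ex[Y]/\eta$.
\item[(ii)] Suppose there is one new good, with stock $N$, and it offers at least $N$ buyers more utility than they obtain in $R$. Then $\ex[Y]\ge\eta N$.
\end{enumerate}
\end{lem}

Fix an optimal assignment. Call its buyers \emph{winners}, and let winner $n$ receive item $k(n)$ at value $v_n^*$. Let $M_j$ be the random market that the algorithm uses when $J=j$. Put
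\[
V_j=\int\ex[\alg(M_j)\mid t]\,dt,
\]
where $t$ ranges over the interval from which it is drawn. Let $X_{k,j}$ be the number of sales of good $(k,j)$ in $M_m$. Set $\eta_j=1-x_j/(1-1/W)$ for $j<m$, and $\eta_m=0$. Throughout, $m$ is fixed and $\theta\to\infty$, so $\eta_j>0$ for $j<m$. All $o(1)$ terms are uniform over inventories and buyer sequences.

\begin{lem}\label{lem:tier}
Consider either mode, and fix $j\le m$. Using extra randomness, one can mark some of the winners with $p_{k(n),j}<v_n^*$ as \emph{$j$-eager} so that the following hold.
\begin{enumerate}
\item[(a)] Let $N_{k,j}$ be the number of $j$-eager winners of item $k$. Condition on the prices, on the marking, and on $(k,j)$ having positive stock in $M_m$. Then $\ex[\min\{X_{k,j},N_{k,j}\}]\ge\eta_jN_{k,j}$.
\item[(b)] Let $Z_j$ be the sum of $p_{k(n),j}$ over the unmarked winners with $p_{k(n),j}<v_n^*$. Then $Z_m=0$, and $\int\ex[Z_j\mid t]\,dt\le V_j/W+o(1)V_m$ for $j<m$.
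\end{enumerate}
\end{lem}

We need two elementary integrals. As $t$ varies, $p_{k,j}$ sweeps through all of $[e^{-W},\theta]$. So if $0\le G(p)\le p$ and $G$ vanishes above $\theta$, then
\begin{equation}\label{eq:sweep}
\int\ex[G(p_{k,j})\mid t]\,dt\ \ge\ \int_0^\theta G(p)\frac{dp}{p}-e^{-W}.
\end{equation}
Splitting the range at $p=v/(1+c)$ gives
\begin{equation}\label{eq:tent}
\int_0^v\min\{cp,\,v-p\}\frac{dp}{p}=v\ln(1+c).
\end{equation}
Finally, $t$ ranges over an interval of length $(1+o(1))\ln\theta$. The distribution of $J$ therefore gives
\begin{equation}\label{eq:mix}
\ex[\alg]\ \ge\ \frac{1-o(1)}{\ln\theta}\Big(V_m+\frac1W\sum_{j<m}V_j\Big).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:ub}.}
Suppose item $k$ chooses tier $j$ in $M_m$ and $N_{k,j}\ge1$. Write $p=p_{k,j}$ and $\sigma=\min\{X_{k,j},N_{k,j}\}/N_{k,j}$. The revenue of $k$ is at least $\sigma p$ per eager winner. If $\sigma<1$, then $X_{k,j}<C_k$. In that case $k$ never sells out, so each of its winners has utility at least $v_n^*-p$. Each eager winner thus accounts for welfare at least
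\[
\sigma p+(1-\sigma)\min\{p,v_n^*-p\}.
\]
This expression is affine and non-decreasing in $\sigma$. By Lemma~\ref{lem:tier}(a), its conditional expectation is at least
\[
G_{n,j}(p)=\eta_jp+(1-\eta_j)\min\{p,v_n^*-p\}\ \le\ p .
\]
Put $G_{n,j}(p)=0$ for $p\ge v_n^*$. Counting the unmarked winners as well overstates the total by at most $Z_j$. An item chooses tier $j$ with probability $1/m$, independently of the prices. Hence
\[
\ex[\alg(M_m)\mid t]\ \ge\ \sum_{j=1}^m\Big(\frac1m\sum_n\ex[G_{n,j}(p_{k(n),j})\mid t]-\ex[Z_j\mid t]\Big).
\]
Integrate over $t$, using \eqref{eq:sweep}, \eqref{eq:tent}, Lemma~\ref{lem:tier}(b) and $v_n^*\ge1$:
\[
(1+o(1))V_m+\frac1W\sum_{j<m}V_j\ \ge\ \Big(\frac1m\sum_{j=1}^m\big(\eta_j+(1-\eta_j)\ln2\big)-o(1)\Big)\opt .
\]
Since $\eta_j\to1-j/m$, the coefficient of $\opt$ tends to $\frac{1+\ln2}{2}-\frac{1-\ln2}{2m}$. Now take $m$ large and apply \eqref{eq:mix}. \qed

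\subsection{Lower Bound for Static Pricing}\label{sec:lb}

\begin{thm}\label{thm:lb}
Each statement below holds on a suitable inventory, which depends on $\theta$ and whose smallest supply can be made arbitrarily large.
\begin{enumerate}
\item[(a)] For every $\theta>1$ there is a $\Delta(\theta)>0$ such that every static pricing has competitive ratio at least $\alpha^*(\theta)+\Delta(\theta)$.
\item[(b)] For all sufficiently large $\theta$, every static pricing has competitive ratio at least $1.077\ln\theta$.
\item[(c)] For all sufficiently large $\theta$, every static pricing with independent item prices has competitive ratio at least $1.294\ln\theta$. The algorithm in Theorem~2 of~\cite{SJTB} has ratio at least $1.442\ln\theta$.
\end{enumerate}
\end{thm}

The proof in~\cite[Appendix B.2]{SJTB} conditions on the utilities that the winners of item $k$ could obtain from other items. It then integrates over the price of $k$ as if this conditioning left its distribution unchanged. With several copies, however, those utilities depend on how many copies of $k$ were sold earlier, and hence on its price. The following construction exploits this dependence. We describe it for pricings that give the copies of an item up to $r$ distinct finite prices, since Section~\ref{sec:r} needs that case too.

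\paragraph{Levels.}
Scale the valuations so that $L$ is an integer, and round $U$ down to an integer. A copy is \emph{cheap} if its price $p$ is at most $L$. Its \emph{level} is $\lceil p\rceil$ if $L<p\le U$, and $\infty$ otherwise. Cheap copies have level $\infty$ because they will be sold at the very start. A \emph{fare} of an item is a pair $(\ell,c)$, where $c>0$ is the fraction of its copies at level $\ell$. We write $\chi$ for the fraction of its copies that are cheap.

\paragraph{Inventory.}
Fix integers $H\ge2$ and $q\ge1$, and take a complete $H$-ary tree of depth $D$. Its $i$-th leaf from the left is a \emph{class} of $Q^i$ items with $Q^{H^D+1-i}$ copies each. All classes thus contain equally many copies. The depth $D$ is large in terms of $U,H,q$. The integer $Q$ is then large, and divisible enough that all counts below are integers.

Choose a depth uniformly from $\{0,\dots,D-1\}$, and a uniform node at that depth. The classes below its $h$-th child form \emph{group} $h$. Let $\varphi_h(\ell)$ be the fraction of the copies in group $h$ that have level $\ell$, and let $F_h(z)=\sum_{\ell\le z}\varphi_h(\ell)$. We write $\ex_h$ for expectation over the prices, the node, and an item of group $h$ drawn in proportion to its supply.

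\paragraph{Buyers.}
The instance has parameters $\beta,1/g\in\{1/q,2/q,\dots,1\}$ and real numbers $L\le f_h\le v_h\le U$ for $h\in[H]$, with $f_H=v_H$. Unless stated otherwise, $\beta=g=1$. \emph{Layer} $h$ consists of a uniformly random fraction $\beta g^{h-H}$ of the items of each class in group $h$.

For $h<H$, partition the items of layer $h+1$ uniformly at random into \emph{blocks}. Each item $k$ of layer $h$ receives blocks numbered $1,\dots,U^2$. Each of its blocks contains $gC_k/U^2$ copies, equally many from every class of group $h+1$. There are two kinds of arrivals.
\begin{itemize}
\item A \emph{flood} of item $k$ up to $f$ brings, for each $z=L,L+1,\dots,\lfloor f\rfloor$ in turn, $C_k$ buyers who value $k$ at $z$ and want nothing else.
\item The \emph{conveyor} of an item $k$ in layer $h<H$ consists of batches $i=1-U,\dots,U^2$, each of $(1+1/U)C_k/U^2$ buyers. A buyer of batch $i$ values $k$ at $\lfloor v_h\rfloor$. For $j\ge i$, she values the items in block $j$ of $k$ at $\lfloor f_{h+1}\rfloor-(j-i)$, provided this is at least $L$. Her other valuations are zero.
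\end{itemize}
First, every item of every layer is flooded up to $L$. Then, for $h=1,\dots,H$, the items of layer $h$ are flooded up to $f_h$, after which their conveyors arrive if $h<H$.

A block gains one unit of value with each batch. If $k$ is unavailable or too expensive, the conveyor buyers take the copies in a block almost as soon as they become affordable, and gain almost nothing. If $k$ offers utility $u$, they buy $k$ until the waiting copies also offer about $u$. From then on, the blocks absorb much of the demand for $k$. The next lemma, proved in Appendix~\ref{app:conv}, makes this precise.

\begin{lem}\label{lem:conv}
Let $T$ be the number of copies in layer $1$. Then $\opt/T\ge\sum_hg^{h-1}(v_h-1)$. If $g=1$, then
\begin{equation}\label{eq:master}
\ex[\alg/T]\ \le\ \sum_{h=1}^Hg^{h-1}\Big(\ex_h\Big[L\chi+\sum_{(\ell,c)}\Gamma_h(\ell,c)\Big]+O(r)\Big),
\end{equation}
where the inner sum is over the fares of the item, the implied constant is absolute, and
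\[
\Gamma_h(\ell,c)=
\begin{cases}
c\ell&\ell\le f_h,\\
\ell\min\{c,\ 1-gF_h(\ell+f_{h+1}-v_h-2)\}+v_h-\ell&f_h<\ell\le v_h,\\
0&\ell>v_h.
\end{cases}
\]
For independent static prices and $L=1$, one can instead fix a node and a non-random distribution $\varphi$ of levels, with distribution function $F$, depending only on the pricing. Then \eqref{eq:master} holds with $F_h=F$ and $\ell\sim\varphi$ whenever $gF(f_{h+1})\le1$ for all $h<H$. If all items have the same level distribution, $\varphi$ is that distribution.
\end{lem}

An $\alpha$-competitive pricing satisfies $\alpha\,\ex[\alg/T]\ge\ex[\opt/T]$ for every choice of parameters. For the asymptotic bounds we take $L=1$ and integrate this inequality over a scale $s$ against $ds/s^2$, with
\begin{equation}\label{eq:scale}
v_h=a_hs\quad(h\le H),\qquad f_h=\tau v_h\quad(h<H).
\end{equation}
Here $\tau\in[1/2,1)$. Write $\xi=1-\tau$ and $\lambda=\ln(1/\tau)-\xi$, so that $0\le\lambda\le\xi^2$. For a finite level $\ell$ and $h<H$,
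\begin{equation}\label{eq:three}
\int_{\ell\le f_h}\ell\,\frac{ds}{s^2}=\tau a_h,\qquad
\int_{f_h<\ell\le v_h}\ell\,\frac{ds}{s^2}=\xi a_h,\qquad
\int_{f_h<\ell\le v_h}(v_h-\ell)\frac{ds}{s^2}=\lambda a_h .
\end{equation}
In the last layer, a fare contributes at most $ca_H$.

Suppose now that $g=1$ and that the constants $a_h$ make $f_{h+1}/v_h>1$ for all $h<H$. Let $s$ range over $[\ln\theta,\,U/\max_ha_h]$. For large $\theta$ we have $f_{h+1}\ge v_h+2$ on this range, so the minimum in $\Gamma_h$ is at most $c-(c-1+F_h(\ell))^+$. The terms $L\chi$ and $O(r)$ integrate to $o(1)$. An item has at most $r$ finite fares. A fare of level $\infty$ contributes $0$, which is at most $a_h(c-\xi c)$. We obtain
\begin{equation}\label{eq:ratio}
\frac{\alpha}{\ln\theta}\ \ge\ \frac{\sum_{h\le H}a_h}{a_H+\sum_{h<H}a_h(1-\xi\Psi_h+r\lambda)}-o(1),
\qquad
\Psi_h=\ex_h\sum_{(\ell,c)}\big(c-1+F_h(\ell)\big)^+ .
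\end{equation}

\paragraph{Proof of Theorem~\ref{thm:lb}(b).}
Under static pricing each item has a single fare, with $c=1$. Hence $\Psi_h=\ex\sum_\ell\varphi_h(\ell)F_h(\ell)\ge1/2$. Take $\tau=0.7$ and $\tau'<\tau$. Set $a_h=(\tau')^{1-h}$ for $h<H$ and $a_H=\tau(\tau')^{1-H}$, so that $f_{h+1}/v_h=\tau/\tau'>1$. We have
\[
\xi\Psi_h-\lambda\ \ge\ 0.45+\ln0.7\ >\ 0.0933 .
\]
As $H\to\infty$ and $\tau'\to\tau$, the ratio $\sum_{h<H}a_h/a_H$ tends to $10/3$. The bound \eqref{eq:ratio} then approaches a value of at least $13/(13-0.933)>1.077$. \qed

\smallskip
Parts (a) and (c) use the same lemma with other parameters. They are proved in Appendices~\ref{app:a} and~\ref{app:c}.

\section{Online Assignment with Few Prices per Item}\label{sec:r}

An \emph{$r$-price algorithm} draws a price in $[0,\infty]$ for every copy, from an arbitrary joint distribution, before any buyer arrives. The copies of each item may carry at most $r$ distinct finite prices. A price of $\infty$ withholds a copy, and cheaper copies are sold first. Equivalently, the price of each item is a random non-decreasing step function of its sales.

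\subsection{Pricing with $r$ Prices}

\begin{thm}\label{thm:rub}
Fix $r\ge2$. Let $\theta$ be sufficiently large in terms of $r$, and let $\min_kC_k$ be sufficiently large in terms of $r$ and $\theta$. Then the split mode of Algorithm~\ref{alg} with $m=r$ is an $r$-price algorithm with competitive ratio at most $(1+3\cdot4^{-r})\ln\theta$.
\end{thm}

Each tier $j<r$ is exactly as large as all higher tiers together. Enough stock is therefore out of reach to break the chains, and only the last tier causes a loss.

\paragraph{Proof of Theorem~\ref{thm:rub}.}
Round each $C_k$ down to a multiple of an integer depending only on $r$ and $W$, so that all stocks in the algorithm and in Lemma~\ref{lem:tier} are integers. Withhold the remaining copies. For large supply, this reduces $\opt$ by a factor $1-o(1)$.

Consider $M_r$. For $j<r$, Lemma~\ref{lem:tier}(a) shows that the expected revenue of tier $j$ is at least $\eta_j$ times the expected sum of $p_{k(n),j}$ over the $j$-eager winners. By \eqref{eq:sweep} and Lemma~\ref{lem:tier}(b), its integral over $t$ is at least
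\[
(\eta_j-o(1))\opt-V_j/W-o(1)V_r,\qquad\text{where }\eta_j\to1-x_j=c_j .
\]
If good $(k,r)$ sells out, it earns at least $c_rp_{k,r}$ per winner of $k$. Otherwise each such winner has utility at least $(v_n^*-p_{k,r})^+$. By \eqref{eq:sweep} and \eqref{eq:tent}, the revenue of tier $r$ and the buyers' utilities together integrate to at least $(\ln(1+c_r)-o(1))\opt$. Adding these bounds gives
\[
(1+o(1))V_r+\frac1W\sum_{j<r}V_j\ \ge\ \big(1-c_r+\ln(1+c_r)-o(1)\big)\opt\ \ge\ \big(1-2\cdot4^{-r}-o(1)\big)\opt .
\]
Apply \eqref{eq:mix}, and note that $1/(1-2\cdot4^{-r})<1+3\cdot4^{-r}$ for $r\ge2$. \qed

\subsection{Lower Bound for $r$ Prices}

\begin{thm}\label{thm:rlb}
Fix $r\ge1$. For all sufficiently large $\theta$ there are inventories, with arbitrarily large smallest supply, on which every $r$-price algorithm has competitive ratio at least $\big(1+\frac{e^{-2r-4}}{12r}\big)\ln\theta$.
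\end{thm}

\paragraph{Proof of Theorem~\ref{thm:rlb}.}
Use \eqref{eq:ratio} with $H=2$, $a_1=1$ and $a_2=2$. Put $\sigma=e^{-r-2}$ and $\bar F=1-F_1$. As $\ell$ ranges over the levels, the intervals $[\bar F(\ell),\bar F(\ell)+\varphi_1(\ell)]$ tile $[0,1]$. Hence
\[
\ex_1\sum_{(\ell,c)}\frac{c}{\bar F(\ell)+\sigma}
=\ex\sum_\ell\frac{\varphi_1(\ell)}{\bar F(\ell)+\sigma}
\ \ge\ \int_0^1\frac{dz}{z+\sigma}\ \ge\ r+2 .
\]
An item has at most $r+1$ fares, counting level $\infty$. Each term on the left is at most $1+(c-\bar F(\ell))^+/\sigma$. The left side is therefore at most $r+1+\Psi_1/\sigma$, which gives $\Psi_1\ge\sigma$. With $\xi=\sigma/(2r)$ we get $\xi\Psi_1-r\lambda\ge\sigma^2/(4r)$. The fraction in \eqref{eq:ratio} is then at least $3/(3-\sigma^2/(4r))>1+\sigma^2/(12r)$. \qed

\section{Conclusions and Future Directions}

One random price is optimal for a single item, for unit supplies, and for equal valuations. It is not optimal once all three restrictions are dropped. For large $\theta$ and large supply, no fixed number of preset prices removes the loss, but the loss falls exponentially in that number.

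Several questions remain open: (i) the exact constant for static pricing, between $1.077$ and $1.182$; (ii) the exact base of the exponential, between $e^{-2}$ and $1/4$; (iii) whether the separation persists when all items have equal supply; and (iv) whether fewer prices suffice if an item's price may react to the sales of other items.

\appendix

\section{Proofs for the Pricing Algorithms}\label{app:ub}

\subsection{Proof of Lemma~\ref{lem:mono}}

We show by induction that $M$ always has at least as much remaining stock of every good. This could fail only if a buyer in $M$ takes a good whose remaining stock is the same in both markets. That good is then available in $M'$, where her other options are fewer, so she takes it there too. Both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:decay}}

Say that a buyer \emph{owns} the copy she buys in $R$. Enlarge $M$ to a market $M^+$ as follows. Each buyer whose own copy was deleted gets a private replacement, which gives her the same utility and which she ranks just above the original good. Call a buyer a \emph{switcher} if in $M^+$ she buys a good, other than her replacement, that she ranks above her outcome in $R$.

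A buyer can switch to an old good only if $R$ had sold it out before her arrival. By induction over the buyers, each owner therefore finds her own copy or its replacement available, and she takes it unless she switches. Once $R$ has sold out a good, its stock in $M^+$ consists of the undeleted copies left behind by switchers, less those already taken by other switchers.

It follows, again by induction, that whether buyer $n$ switches, and to which good, depends only on the deletions in goods that $R$ sells out before $n$ arrives. Her own good is not among these. So, given that she switches, she leaves an undeleted copy behind with probability at most $1-\eta$.

Let $S$ be the number of switchers, and $Y^+$ the number of sales of new goods in $M^+$. Every switcher takes a new good or a copy left behind by an earlier switcher. Thus
\[
\ex[S]\le\ex[Y^+]+(1-\eta)\ex[S].
\]
By Lemma~\ref{lem:mono}, $Y^+\le Y$. Hence $\eta\,\ex[S]\le\ex[Y]$.

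For (i), a buyer who is better off in $M$ than in $R$ is also better off in $M^+$, so she is a switcher. For (ii), either the new good sells out in $M^+$, to $N$ switchers, or it is always available and all $N$ of the given buyers switch. In both cases $S\ge N$. \qed

\subsection{Proof of Lemma~\ref{lem:tier}}

For $j=m$, mark all winners with $p_{k(n),m}<v_n^*$. Now let $j<m$.

\paragraph{Coupling.}
To \emph{thin} a good by a factor $\gamma$ means the following. In static mode, it keeps its whole stock with probability $\gamma$ and loses it otherwise. In split mode, it keeps a uniformly random fraction $\gamma$ of its copies. Different goods are thinned independently.

Start from $M_j$ and thin every good by $1-1/W$. Add $mC_k$ copies of each good $(k,i)$ with $i>j$, and call the result $R$. Next, thin the goods of tiers at most $j$ by $1-\eta_j$, and keep a uniformly random set of $C_k$ copies of each higher good $(k,i)$. Call the result $R'$. Since $\eta_j\le1-x_j\le1-1/m$, the second step deletes every copy of $R$ with probability at least $\eta_j$.

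The two thinning factors multiply to $x_j$. So the first $j$ tiers of $R'$ are distributed as those of $M_m$, and we may complete them to a sample of $M_m$. In static mode, the items that lost their stock choose a tier above $j$ with fresh randomness. In both modes, $M_m\subseteq R'$.

Let $\hat u_n$ be the utility of winner $n$ in the market $R$ with good $(k(n),j)$ removed. Mark her as $j$-eager if $v_n^*-p_{k(n),j}>\hat u_n$.

\paragraph{Part (a).}
Condition on the prices, on $R$, and on $(k,j)$ having positive stock in $M_m$. This does not affect the second-step deletions in other goods. Write $N=N_{k,j}\le C_k$.

Apply Lemma~\ref{lem:decay}(ii) to $R$ without $(k,j)$, treating $(k,j)$ as a new good with stock $N$. By Lemma~\ref{lem:mono}, this good sells at least $\eta_jN$ copies in expectation also in $M_m$ with its stock reset to $N$. Those sales equal $\min\{X_{k,j},N\}$, unless the good sells out in $M_m$ with stock less than $N$. The exception occurs only in split mode, where the prices determine the sales. There $X_{k,j}=c_jC_k\ge\eta_jN$, because $c_j=1-x_j\ge\eta_j$.

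\paragraph{Part (b).}
Fix $t$, and let $P=e^{t+(2j+1)W}$. The price $p=p_{k(n),j}$ is at most $P$, has density at most $1/(Wp)$, and is independent of $\hat u_n$. Winner $n$ contributes to $Z_j$ only if $v_n^*-\hat u_n\le p<v_n^*$. Her expected contribution is therefore at most $\ex[\min\{\hat u_n/W,P\}]$. By Lemma~\ref{lem:mono}, $\hat u_n$ is at most her utility in $R$. Let $S$ be the number of buyers who are better off in $R$ than in $M_j$. Then
\[
\ex[Z_j\mid t]\ \le\ \ex[\alg(M_j)\mid t]/W+P\,\ex[S\mid t].
\]
Now fix all prices, and let $Y_{k,i}$ be the sales of $(k,i)$ in $R$. Lemma~\ref{lem:decay}(i), applied to the step from $M_j$ to $R$, gives $\ex[S]\le W\sum_k\sum_{i>j}\ex[Y_{k,i}]$. We claim that $\ex[Y_{k,i}]\le(m/c_i)\ex[X_{k,i}]$.
\begin{itemize}
\item In split mode, cut the stock of $(k,i)$ in $R$ to $c_iC_k$. It still sells at least $c_iY_{k,i}/m$ copies, and the market still contains $M_m$. Apply Lemma~\ref{lem:mono}.
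\item In static mode, cut its stock to $C_k$. It still sells at least $Y_{k,i}/m$ copies, and the market contains $M_m$ with item $k$ moved to tier $i$. The latter market is distributed as $M_m$ conditioned on an event of probability $c_i$. Apply Lemma~\ref{lem:mono} again.
\end{itemize}
Since $P\le e^{-W}p_{k,i}$ for $i>j$, the quantity $P\,\ex[S]$ is at most $mWe^{-W}/\min_ic_i=o(1)$ times the expected revenue of $M_m$. Averaging over the $y_{k,i}$ and integrating over $t$ proves (b). \qed

\section{Proofs for the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

Assign each item of a layer $h<H$ to its own conveyor buyers, and each item of layer $H$ to its last flood buyers. This proves the bound on $\opt$.

\paragraph{Blocks resemble the previous group.}
Fix an item $k$ of layer $h<H$, and put $b=C_k/U^2$ and $\delta=1/U$. Call $k$ \emph{regular} if, for each of its blocks and each finite level $\ell$, the number of level-$\ell$ copies in the block is within $\delta^2b$ of $g\varphi_h(\ell)b$.

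We use a martingale argument familiar from selective prediction~\cite{Dru,QV}. Fix the prices, and attach to each node of the tree the vector of level frequencies of the copies below it. Along a uniformly random path from the root, these vectors form a martingale of Euclidean norm at most $1$. At a uniformly random depth, the expected squared increment is therefore at most $1/D$. So for large $D$, with probability at least $1-\delta/2$, the vectors $\varphi_1,\dots,\varphi_H$ agree to within $\delta^2/(2q)$ in every coordinate.

A block contains a uniform sample of at least $Q/(U^2H^D)$ items from each class of group $h+1$. Its level frequencies thus have mean $\varphi_{h+1}$ and variance tending to $0$ as $Q\to\infty$. Apply Chebyshev's inequality and a union bound over the $U^2$ blocks and at most $U$ levels. Since $g\le q$, the expected fraction of the copies of layer $h$ that belong to irregular items is at most $\delta$. A conveyor has at most $4C_k$ buyers, each with valuations at most $U$. The conveyors of irregular items therefore contribute $O(1)$ per copy of layer $h$ in expectation.

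For independent static prices, apply the martingale argument to the expected frequencies. It yields a fixed node whose children's vectors are all within $\delta^2/(2q)$ of its own vector $\varphi$. Define regularity using $\varphi$. By independence, the variance of a block's frequencies over both the sample and the prices still tends to $0$, so the same conclusion holds. Since $0\le\Gamma_h\le U$, drawing $\ell$ from $\varphi$ in \eqref{eq:master} changes each expectation by $O(1)$.

\paragraph{Accounting.}
The first floods sell all cheap copies in the layers at value $L$, which gives the term $L\chi$. For any other copy, define a buyer's \emph{surplus} to be her valuation minus its level. For finite levels this is the integer part of her utility, so a larger surplus is always preferred. The remaining welfare is the sum of the levels of the sold copies plus the sum of the surpluses.

Flood buyers have surplus $0$. We count all copies of layer $h$ with level at most $f_h$ as sold, which gives the first case of $\Gamma_h$. A copy of an item $k$ in layer $h$ with a higher level can be sold only to the conveyor of $k$, and only if its level is at most $v_h$. It remains to bound the surplus and the sales in the conveyor of a regular item $k$. Write $v=\lfloor v_h\rfloor$ and $w=\lfloor f_{h+1}\rfloor$.

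\paragraph{An invariant.}
Let $u\ge0$ be an integer. Say that the conveyor is \emph{$u$-clear} after a batch if no unsold copy would give that batch a surplus above $u$. We claim that it then stays $u$-clear, and that every later buyer has surplus at most $u+1$.

Consider the next batch, $i$. The copies that give it surplus above $u$ give exactly $u+1$. They are copies of some level $\ell\le w-u-1$ in block $i+w-u-1-\ell$. By regularity there are at most $(gF_h(w)+\delta)b\le(1+\delta)b$ of them. The batch has $(1+\delta)b$ buyers, who prefer these copies to all others. So it buys all of them, which proves the claim.

\paragraph{Surplus.}
Let $u$ be the largest value of $v-\ell$ over the fares of $k$ with $f_h<\ell\le v_h$, or $0$ if there is no such fare. A fictitious batch $-U$ would value no block, so the conveyor starts $u$-clear. It has $(1+\delta)^2C_k$ buyers. Their total surplus is thus at most $(1+\delta)^2C_k(u+1)=C_k(u+O(1))$. This is covered by the terms $v_h-\ell$ in $\Gamma_h$.

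\paragraph{Sales.}
Fix a fare $(\ell,c)$ of $k$ with $f_h<\ell\le v_h$. Put $u=v-\ell$ and $a=gF_h(w-u-1)\le1$. Let $i_1$ and $i_2$ be the first and last batches that buy at this fare, and let $S=i_2-i_1+1\le U^2+U$.

A buyer of batch $i_1$ accepted surplus $u$, so the conveyor is $u$-clear after batch $i_1$ and after every later batch. Consider a block $j$ with $i_1+U\le j\le i_2$. No batch up to $i_1$ values it. It has at least $(a-\delta)b$ copies of level at most $w-u-1$. These give batch $j$ a surplus above $u$, so they are all sold to batches $i_1+1,\dots,j$. There are $(S-U)^+$ such blocks. The number of sales at the fare is therefore at most
\[
S(1+\delta)b-(S-U)^+(a-\delta)b\ \le\ \big(S(1-a+2\delta)+U\big)b\ \le\ \big(1-a+O(\delta)\big)C_k .
\]
It is also at most $cC_k$. Finally, $w-u-1\ge\ell+f_{h+1}-v_h-2$ and $\ell\delta\le1$. Multiplying by $\ell$ gives the remaining term of $\Gamma_h$, with error $O(C_k)$ for each of at most $r$ fares.

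Layer $h$ is a uniform sample of the same fraction of each class in group $h$, and it has $g^{h-1}T$ copies. Summing over its items and taking expectations gives \eqref{eq:master}. \qed

\subsection{Proof of Theorem~\ref{thm:lb}(a)}\label{app:a}

We start from a distribution of instances that gives the bound $\alpha^*$, and then perturb it. Take $H=2$, $g=1$, a rational $\beta$ close to $e^{-\omega}$, and a large integer $L$. Measure valuations and levels in units of $L$. We write $o(1)$ for errors that vanish as $\beta\to e^{-\omega}$, $L\to\infty$ and $Q\to\infty$. These include the additive errors in Lemma~\ref{lem:conv} and the rounding of $U$.

\paragraph{A triangular prefix.}
As in~\cite{KVV,MS}, we place a triangular instance before the first floods. Consider each class in the two groups, with $K'$ items of supply $C$, and order its items at random. For $i=1,\dots,(1-\beta)K'$, bring $C$ buyers who value the items in positions $i,\dots,K'$ at $1$. Let the last $\beta K'$ items be the ones that join the layer.

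In the layers, the prefix sells only cheap copies, which Lemma~\ref{lem:conv} already counts. On the other items, the optimum gains $(1-\beta)K'C$. By symmetry, the $i$-th set of buyers takes at most $C/(K'-i+1)$ copies in expectation from each position it values. On those items the pricing therefore gains at most
\[
C\sum_{i\le(1-\beta)K'}\Big(1-\frac{\beta K'}{K'-i+1}\Big)=\big(1-\beta+\beta\ln\beta+o(1)\big)K'C .
\]

\paragraph{The baseline.}
Draw $v\in[1,\theta]$ with $\Pr[v\ge z]=1/z$, and set $f_1=v_1=f_2=v_2=v$. Each copy in a layer contributes $1+\ln\theta$ in expectation to the bound on $\opt$, and at most $1$ to the bound on $\alg$. With the prefix included, these become $(1+\beta\ln\theta)/\beta$ and $(1+\beta\ln\beta)/\beta$.

For $\beta=e^{-\omega}$ their ratio is $\alpha^*$, because $\alpha^*(1-\beta)=1$ and $\ln\theta=\alpha^*(1-\omega)$. Let $\Phi$ be the expected bound on $\opt/T$ minus $\alpha^*$ times the expected bound on $\alg/T$. For the baseline, $\Phi\ge-o(1)$.

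\paragraph{The perturbation.}
Fix $1<z_1<z_2<\theta$, and put $I=(z_1,z_2]$ and $\mu=F_1(z_2)-F_1(z_1)$. Let $\xi=1-\tau$ be small enough that $\tau z_1\ge1$ and $z_2/\tau<\theta$, and put $\kappa=\xi^{3/2}\le1/2$. We apply one of two changes.

With probability $\kappa$, we set $f_1=v_1=z_2$ whenever $v\in I$. This change raises the bound on $\opt/T$ by $a=\ex[(z_2-v)\mathbf 1\{v\in I\}]>0$. It raises the bound on $\alg/T$ by at most $\theta\,\ex[\mu]$.

With probability $1-\kappa$, we set $f_1=\tau v$ and $f_2=v_2=v+2/L$ whenever $v\in[z_1,z_2/\tau]$. The contribution of layer $2$ changes by $o(1)$. For such $v$, the value $\Gamma_1(\ell,1)$ changes by $(v-\ell)-\ell F_1(\ell)$ if $\tau v<\ell\le v$, and is unchanged otherwise. The density of $v$ here is $1/v^2$, so \eqref{eq:three} applies. The first term has expectation at most $\lambda\le\xi^2$. For $\ell\in I$, the second has expectation $\xi F_1(\ell)$. Moreover, $\sum_{\ell\in I}\varphi_1(\ell)F_1(\ell)\ge\mu^2/2$.

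For the perturbed distribution we obtain
\[
\Phi\ \ge\ \kappa a+\alpha^*\ex\big[\xi\mu^2/4-\kappa\theta\mu\big]-\alpha^*\xi^2-o(1)
\ \ge\ a\xi^{3/2}-\alpha^*(\theta^2+1)\xi^2-o(1),
\]
where the last step minimizes over $\mu$. Fix $\xi$ small, and then make the $o(1)$ term small. Now $\Phi$ is at least a positive constant that depends only on $\theta$. An $\alpha$-competitive pricing satisfies $(\alpha-\alpha^*)\ex[\alg/T]\ge\Phi$, and $\alg/T\le2\theta/\beta$ always holds. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:lb}(c)}\label{app:c}

Take $L=1$, a large constant $H$, $\eps=1/H$ and $q=H^2$. Let $F$ be the non-random distribution function from Lemma~\ref{lem:conv}. Define
\[
\rho(x)=\frac{1-x}{1+x}+\ln(1+x).
\]
On $[0,1]$ we have $-1\le\rho'\le0$, $\rho(0)=1$, $\rho(1)=\ln2$ and $\int_0^1\rho=4\ln2-2$.

Cut $(1,U]$ into $\lceil\sqrt{\ln\theta}\,\rceil$ intervals of equal logarithmic length. Consider one of them, $(A,B]$, whose mass $\mu=F(B)-F(A)$ is at most $\eps^2$. Let $x$ be $F(B)$ rounded up to a multiple of $\eps^2$. We claim that an $\alpha$-competitive pricing satisfies
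\begin{equation}\label{eq:local}
\alpha\Big(\big(\rho(x)+O(\eps)\big)\mu+O_\eps(1/\ln\theta)\Big)\ \ge\ (1-o(1))\ln(B/A).
\end{equation}
To prove this, integrate over $s\in[A\ln\theta,B]$ against $ds/s^2$, with parameters $v_h\le s$ chosen below. Levels above $B$ contribute nothing. Levels at most $A$, together with the additive errors, contribute $O_\eps(1/\ln\theta)$.

If $x<\eps$, take $g=1$ and $f_h=v_h=s$. A level in $(A,B]$ contributes at most $1=\rho(x)+O(\eps)$ per layer, which gives \eqref{eq:local}.

If $x\ge\eps$, use \eqref{eq:scale} with $g=1/x$, $\tau=1/(1+x)$, $a_h=x^{h-1}$ for $h<H$, and $a_H=\tau x^{H-1}$. Then $f_{h+1}=v_h-f_h$ and $gF(f_{h+1})\le F(B)/x\le1$. Suppose $\ell\ge(1+\eps)f_h$. For large $\theta$, the argument $\ell-f_h-2$ of $F$ in $\Gamma_h$ is at least $A$. The minimum in $\Gamma_h$ is then at most $1-F(A)/x\le2\eps$. The scales with $f_h<\ell<(1+\eps)f_h$ contribute at most $\eps a_h$ to $\int\ell\,ds/s^2$. By \eqref{eq:three}, for $h<H$,
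\[
g^{h-1}\int\Gamma_h(\ell,1)\frac{ds}{s^2}\ \le\ \tau+\lambda+3\eps\ =\ \rho(x)+3\eps .
\]
The last layer contributes at most $1$, and the bound on $\opt/T$ is at least $(H-1)s-O_\eps(1)$. Dividing by $H-1$ gives \eqref{eq:local}.

At most $\eps^{-2}$ intervals have mass above $\eps^2$. Sum \eqref{eq:local} over all the others. Since $\rho$ is non-increasing and $x\ge F(B)$, the terms $\rho(x)\mu$ sum to at most $\int_0^1\rho$. Hence
\[
\alpha\big(4\ln2-2+O(\eps)+o(1)\big)\ \ge\ (1-o(1))\ln\theta .
\]
As $1/(4\ln2-2)>1.294$, the first claim follows for small $\eps$.

The algorithm of~\cite{SJTB} draws each price independently, with density $1/(\alpha^*p)$ on $[1,\theta]$ and the remaining mass $\omega=o(1)$ below $1$. In the last interval, $x=1$ for large $\theta$, and $\mu=(1+o(1))\ln(B/A)/\alpha^*$. This $\mu$ is of order $1/\sqrt{\ln\theta}$, so it dominates the error term in \eqref{eq:local}. We obtain $\alpha\ge(1-o(1))\alpha^*/(\ln2+O(\eps))$. As $1/\ln2>1.442$, the second claim follows. \qed

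\end{document}
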